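# Dimension-Free Byzantine-Robust Aggregation with Unknown Heterogeneous Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient splitting cuts each gradient into $p$ blocks before applying a robust aggregation rule (AGR). It was proposed as a remedy for high dimension and heterogeneous data. We ask what can be guaranteed when $f$ of $n$ clients are Byzantine and the honest gradients are arbitrarily heterogeneous on an unknown set of $k$ blocks. Known bounds on the other blocks either inherit this heterogeneity or lose a factor polynomial in $\min\{p,n\}$. We show that both losses can be avoided. For any $\delta\in(0,1]$ and $f\le n/3$, we give a deterministic polynomial-time AGR with Euclidean error $O(\sigma\sqrt{f/(\delta n)})$ on all but $\delta k$ of the other blocks, where $\sigma^2$ is the top eigenvalue of the honest covariance on those blocks. The rule knows neither $k$ nor $\sigma$, and one output meets the bound for every choice of heterogeneous blocks. We also determine the optimal error, up to constants, as a function of $n,f,p$ and $\delta$.

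## 1 Introduction

In federated learning, a server combines gradients from $n$ clients, of which $f$ may send arbitrary vectors. A robust AGR estimates the honest average, and its error is measured against the spread of the honest gradients.

Liu et al. (2023) attribute the failures of robust AGRs on non-IID data to dimension and heterogeneity. Their method, GAS, splits the gradients into $p$ blocks and aggregates each block. It then scores the clients against these aggregates and averages the $n-f$ best gradients.

Splitting has a potential benefit that their analysis does not consider. Heterogeneity need not be uniform across a model: clients may disagree sharply on a few embedding rows and agree elsewhere. Aggregating each block separately confines this disagreement to its own blocks. However, the attacker can then bias every block at once, which costs a factor $\sqrt p$. This raises the following question.

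> Can an AGR confine heterogeneity to the blocks where it occurs, without being told which they are, and still have dimension-free error?

Our contributions are as follows.

- We show that no rule that averages $n-f$ or more whole gradients can do this. This includes GAS with any base AGR.
- We answer the question positively with TIered Splitting (TIS). The price is a set of exceptional blocks whose size is any chosen fraction $\delta$ of the number of *heterogeneous* blocks. TIS makes no distributional assumption and tolerates every $f<n/2$.
- We prove matching lower bounds. The factor $\delta^{-1/2}$ is necessary even if the rule is told the number of heterogeneous blocks and a bound on the spread of the others.

## 2 Related Works

**Unsplit defenses.** Farhadkhani et al. (2022) compare the error with the honest diameter. This is the criterion used to analyze GAS. Spectral methods achieve error $O(\sqrt{f/n})$ times the largest honest standard deviation (Diakonikolas et al., 2017; Steinhardt et al., 2018). SMEA and CAF achieve this for arbitrary inputs of unknown scale (Allouah et al., 2023b; 2025). For $f\le n/3$, these guarantees are, up to constants, the case $k=0$ of ours. They become vacuous if one block has unbounded spread.

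**Split defenses.** Zhu et al. (2023) run spectral methods on chunks of coordinates. Choudhary et al. (2024) show that the resulting bias grows with the square root of the number of chunks. Cambus et al. (2025) prove that coordinate-wise validity conflicts with approximating the average. Part (a) of our lower bound builds on their instance.

**Corrupted coordinates.** Z. Liu et al. (2021) allow an adversary to alter individual entries. They measure error on all coordinates, so a fully corrupted coordinate can be handled only through redundancy in the data. We assume no redundancy and ask for accuracy on the other coordinates.

**Techniques.** Turning an identifiability proof into a sum-of-squares program follows Hopkins and Li (2018) and Kothari et al. (2018). Covering every plausible solution with pseudo-distributions is an idea from list-decodable regression (Karmalkar et al., 2019; Raghavendra and Yau, 2020). Combining estimates across scales is in the spirit of Lepski's method. To our knowledge, the guarantee in Definition 1 and the tiered construction are new.

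## 3 Notations and Preliminaries

**Notations.** The inputs are $g_1,\dots,g_n\in\mathbb R^d$, and $1\le f<n/2$. The coordinates are partitioned into $p$ nonempty blocks of arbitrary sizes. We write $x^{(q)}$ for block $q$ of $x$, and
$$\|x\|_J^2=\sum_{q\in J}\|x^{(q)}\|^2\qquad (J\subseteq[p]).$$
Let $h=n-f$, and let $\Omega$ be the family of $h$-subsets of $[n]$. For $S\in\Omega$, let $\mu_S$ be the average of the gradients in $S$.

**Spread.** Let $s_i=\mathbf 1\{i\in S\}$. Let $A_q(S)$ be the matrix with rows $s_i(g_i^{(q)}-\mu_S^{(q)})$, $i\in[n]$, and put $G_q=A_qA_q^\top$. The spread of $S$ on $J$ is
$$\sigma(S,J)=N\Big(\sum_{q\in J}G_q(S)\Big)^{1/2}.$$
We treat two choices of $N$ together, each with a constant $\chi$.

| Criterion | $N(G)$ | Meaning of $\sigma(S,J)^2$ | $\chi$ |
|---|---|---|---|
| Spectral | $\lambda_{\max}(G)/h$ | top eigenvalue of the covariance on $J$ | $fh$ |
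| Radius | $\max_iG_{ii}$ | largest squared distance to $\mu_S$ on $J$ | $f^2$ |

Both choices are monotone and subadditive on positive semidefinite (PSD) matrices. Put
$$\omega=\frac{\sqrt\chi}{n-2f}.$$
For $f\le n/3$, this is $\Theta(\sqrt{f/n})$ under the spectral criterion and $\Theta(f/n)$ under the radius criterion.

**Definition 1 (Isolating AGR).** An AGR with output $\hat g$ is *$(f,\lambda,\delta)$-isolating* if, for every input, every $S\in\Omega$ and every $K\subseteq[p]$, there is a set $E$ of at most $\delta|K|$ blocks such that
$$\|\hat g-\mu_S\|_{[p]\setminus(K\cup E)}\le\lambda\,\sigma(S,[p]\setminus K).$$

Here $S$ is the honest set and $K$ is the set of heterogeneous blocks. Nothing is assumed on $K$, so an adversary may even overwrite these blocks in every honest gradient. Taking $K=\emptyset$ gives the usual guarantee on the whole vector. Under the radius criterion, that case is $(f,\lambda)$-resilience up to a factor of two.

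## 4 The Challenges of Isolating Heterogeneity

**Averaging whole gradients lets one block spoil the rest.**

**Proposition 1.** *Let $p\ge3$ and $\delta\le1$. A rule that always returns the average of at least $n-f$ inputs is not $(f,\lambda,\delta)$-isolating for any finite $\lambda$.*

*Proof.* Take disjoint sets $B_1,B_2$ of $f$ clients. Let the first coordinate of $g_i$ be $\Gamma\mathbf 1\{i\in B_1\}$, and let every other coordinate be $\mathbf 1\{i\in B_2\}$.

Suppose the selected set meets $B_1$. For $S=[n]\setminus B_1$ and $K=\emptyset$, the error is at least $\Gamma/n$ and the spread is at most $\sqrt d$. This violates the definition for large $\Gamma$.

Otherwise the selected set is $[n]\setminus B_1$. Take $S=[n]\setminus B_2$, and let $K$ consist of the block containing the first coordinate. The spread outside $K$ is zero, but the error is nonzero on all $p-1\ge2$ remaining blocks. ∎

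**Separate aggregation accumulates error.** Suppose that each block is nonzero on its own group of $f$ clients. A resilient base AGR must return zero on every block. Yet these groups may all be honest, and then the squared errors add up while the spread stays bounded. Theorem 2(a) quantifies this.

**Exhaustive search needs to know $k$.** Given $k=|K|$, one can minimize the spread over all pairs $(S,K)$. This takes exponential time, may lose $k$ further blocks, and serves only that value of $k$. Definition 1 asks for one output that serves every $k$ and every scale.

## 5 Tiered Splitting Based Approach

### 5.1 Certificates

Let $V_r$ be the space of functions on $\Omega$ given by polynomials of degree at most $r$ in $s_1,\dots,s_n$. The entries of $\mu_S$, $A_q$ and $G_q$ lie in $V_1$, $V_2$ and $V_4$, respectively. A *pseudo-measure* is a linear functional $\Pi$ on $V_4$ with $\Pi[\varphi^2]\ge0$ for all $\varphi\in V_2$.

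**Definition 2 (Certificate).** A *certificate of scale $\tau$* is a tuple $(\Pi,\Pi_1,\dots,\Pi_p)$ such that every $\Pi_q$ and every $\Pi-\Pi_q$ is a pseudo-measure, and
$$N\Big(\sum_q\Pi_q[G_q]\Big)\le\tau^2\,\Pi[1].$$
Its *mass* is $\Pi[1]$. Its *weight* on block $q$ is $W_q=\Pi_q[1]\in[0,\Pi[1]]$. It *covers* $q$ if $W_q\ge1$, and its *estimate* there is $\Pi_q[\mu^{(q)}]/W_q$.

Three properties follow directly.

- **(C1)** If $\sigma(S,J)\le\tau$, some certificate of scale $\tau$ and mass one covers $J$ with estimate $\mu_S$. Take $\Pi$ to be evaluation at $S$, with $\Pi_q=\Pi$ on $J$ and $\Pi_q=0$ elsewhere.
- **(C2)** A sum of certificates of scales at most $\tau$ is a certificate of scale $\tau$.
- **(C3)** Replacing any $\Pi_q$ by zero preserves a certificate.

Put $\delta_0=\delta/32$. The subroutine $\mathrm{Cover}(U,\tau)$ returns a certificate of scale $\tau$ and mass one that maximizes $\sum_{q\in U}W_q$ to within additive error $\delta_0$. This is a semidefinite program of polynomial size.

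### 5.2 The rule

We take the inputs to be rational and clear denominators, so that they are integers. Let $\mathcal T$ consist of the powers of two from $\tau_{\min}$ to $\tau_{\max}$. Here $\tau_{\max}\ge1$ is at least the diameter of the inputs, and
$$90\,\omega\tau_{\min}/\sqrt\delta<1/(2n^2d).\tag{1}$$
TIS has three steps.

**Splitting.** For each $\tau\in\mathcal T$, multiply $\mathrm{Cover}([p],\tau)$ by two. Call the result the *anchor* at scale $\tau$, and let $O_\tau$ be the set of blocks that it does not cover. Let $r(\tau)=0$ if $O_\tau$ is empty. Otherwise, let $r(\tau)$ be $|O_\tau|$ rounded up to a power of two.

Keep a scale $\tau$ if $r(\tau')>r(\tau)$ for every smaller $\tau'\in\mathcal T$. List the kept scales as
$$\tau_0>\tau_1>\dots>\tau_R=\tau_{\min}.$$
Write $r_\ell=r(\tau_\ell)$, and let $a_\ell$ be the estimate of the anchor at $\tau_\ell$. The $r_\ell$ strictly increase, and $r_0=0$ by Lemma 2 below. For $\tau\in\mathcal T$, let $j(\tau)$ be the first index $j$ with $\tau_j\le\tau$. Define
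$$Q_\ell=[p]\setminus(O_{\tau_0}\cup\dots\cup O_{\tau_\ell}),\qquad D_\ell=Q_{\ell-1}\setminus Q_\ell .$$
The *tiers* $D_1,\dots,D_R$, together with $Q_R$, partition the blocks. Note that $|D_\ell|\le r_\ell$.

**Identification.** Process each tier $D_\ell$ separately. Start with the unsettled set $U=D_\ell$ and a zero running certificate. Visit the scales $\tau\in\mathcal T$ below $\tau_{\ell-1}$ in increasing order. At scale $\tau$, put
$$m(\ell,\tau)=\delta_0\sqrt{r_\ell\,r_{j(\tau)}}$$
and repeat the following steps.

1. Call $\mathrm{Cover}(U,\tau)$. If its total weight on $U$ is below $m(\ell,\tau)$, move to the next scale.
2. Otherwise, set its $\Pi_q$ to zero for $q\notin U$ and add it to the running certificate.
3. *Settle* each $q\in U$ that is now covered: set $\hat g^{(q)}$ to the running estimate, give $q$ the score $\tau$, and remove $q$ from $U$.

**Aggregation.** A block of $D_\ell$ that remains unsettled receives the value $a_{\ell-1}^{(q)}$ and the score $\tau_{\ell-1}$. A block of $Q_R$ receives $a_R^{(q)}$ and the score $\tau_R$. Finally, round each coordinate to the nearest multiple of $1/(n^2d)$.

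The threshold $m$ balances two costs. A low threshold admits many certificates, whose errors accumulate. A high threshold leaves many blocks unsettled. The geometric mean makes both costs summable over the tiers.

## 6 Theoretical Analysis

All statements hold under both criteria.

**Theorem 1.** *Let $f<n/2$ and $1/p\le\delta\le1$. TIS runs in deterministic polynomial time and is $(f,\lambda,\delta)$-isolating with*
$$\lambda=200\,\omega/\sqrt\delta .$$

Appendix A bounds the running time, and Appendix B proves the guarantee. The exceptional set is explicit. It consists of the blocks outside $K$ whose score exceeds $\sigma(S,[p]\setminus K)$ rounded up to $\mathcal T$. At $\delta=1/p$ there are no exceptions, and we recover the factor $\sqrt p$ of separate aggregation. At constant $\delta$, the bound is free of $d$, $p$ and $|K|$.

For the lower bounds, let $M=\lceil n/3\rceil$ under the spectral criterion and $M=\lfloor n/f\rfloor-1$ under the radius criterion.

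**Theorem 2.** *Let $0<\delta\le1$.*

*(a) Every $(f,\lambda,\delta)$-isolating AGR satisfies*
$$\lambda^2\ge\frac{\chi}{64h^2}\min\{1/\delta,\ p,\ M\}.$$

*(b) Let $a=\min\{\lceil1/(4\delta)\rceil,M\}$, let $c\ge1$ be an integer, and suppose $p\ge a^2c$. Put $k=a(a-1)c$. There are an input and a number $\bar\sigma>0$ with the following property. For every output, some pair $(S,K)$ has $|K|=k$ and $\sigma(S,[p]\setminus K)\le\bar\sigma$, while the squared error outside $K$ and any $\lfloor\delta k\rfloor$ further blocks is at least*
$$\frac{a\chi}{1024h^2}\,\bar\sigma^2 .$$

Part (b) shows that, once $p$ is large enough, telling the rule $k$ and $\bar\sigma$ saves only a constant factor in the worst case. The two theorems and the trimmed mean determine the optimal coefficient.

**Corollary 1.** *For $1\le f\le n/3$, every $p$ and every $\delta\in(0,1]$, the best coefficient of an isolating AGR satisfies*
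$$\lambda_*^2\asymp\frac fn\min\Big\{\frac1\delta,\ p,\ n\Big\}\quad\text{(spectral)},\qquad
\lambda_*^2\asymp\frac{f^2}{n^2}\min\Big\{\frac1\delta,\ p,\ \frac nf\Big\}\quad\text{(radius)}.$$
*The constants are absolute, and both rates are attained in polynomial time.*

The guarantee also carries over to training. Suppose that honest clients send exact gradients, and let $\mathcal L$ be their average loss.

**Assumption 1 (Smoothness).** $\mathcal L$ is $L$-smooth, $\mathcal L(w^0)-\inf\mathcal L\le F$, and $\|\nabla\mathcal L(w)^{(q)}\|\le B$ for all $w$ and $q$. We allow $B=\infty$.

**Assumption 2 (Heterogeneity Profile).** For every $w$ and $k$, the honest spread is at most $\zeta_k\in[0,\infty]$ after deleting some $k$ blocks, which may depend on $w$.

**Corollary 2.** *Under Assumptions 1 and 2, aggregate with TIS at $\delta=1$. Update each block by $-\eta\hat g^{(q)}/\|\hat g^{(q)}\|$, where $0/0=0$ and $\eta=\sqrt{2F/(LpT)}$. Then*
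$$\frac1T\sum_{t<T}\sum_q\|\nabla\mathcal L(w^t)^{(q)}\|\le\sqrt{\frac{2LpF}{T}}+8\sum_{k=0}^{p-1}\min\Big\{B,\ \frac{200\,\omega\zeta_k}{\sqrt{k+1}}\Big\}.$$

For example, suppose that $b$ blocks have unbounded heterogeneity and the others have spread $\zeta$. The error floor is then $O(bB+\omega\zeta\sqrt p)$. The same argument applied to separate aggregation gives $O(bB+\omega\zeta p)$. Appendix C proves Theorem 2 and both corollaries.

## 7 Conclusion and Discussion

An AGR can confine heterogeneity to an unknown set of blocks and keep dimension-free error, provided that it may give up a small proportion of additional blocks. We determined the optimal trade-off and attained it in polynomial time.

**Discussion.** The results are theoretical, and we report no experiments. The semidefinite programs have $O(pn^4)$ variables, so a fast spectral implementation is the natural next step. We have not optimized the constants or the dependence on $n-2f$ as $f$ approaches $n/2$.

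## References

- Allouah, Farhadkhani, Guerraoui, Gupta, Pinot, Stephan (2023a). Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. AISTATS.
- Allouah, Guerraoui, Gupta, Pinot, Stephan (2023b). On the privacy-robustness-utility trilemma in distributed learning. ICML.
- Allouah, Guerraoui, Stephan (2025). Towards trustworthy federated learning with untrusted participants. ICML.
- Cambus, Melnyk, Milentijević, Schmid (2025). Centroid approximation for Byzantine-tolerant federated learning. arXiv:2506.15264.
- Choudhary, Kolluri, Saxena (2024). Attacking Byzantine robust aggregation in high dimensions. IEEE S&P.
- Cutkosky, Mehta (2020). Momentum improves normalized SGD. ICML.
- Diakonikolas, Kamath, Kane, Li, Moitra, Stewart (2017). Being robust (in high dimensions) can be practical. ICML.
- Farhadkhani, Guerraoui, Gupta, Pinot, Stephan (2022). Byzantine machine learning made easy by resilient averaging of momentums. ICML.
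- Grötschel, Lovász, Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization.* Springer.
- Hopkins, Li (2018). Mixture models, robustness, and sum of squares proofs. STOC.
- Karmalkar, Klivans, Kothari (2019). List-decodable linear regression. NeurIPS.
- Kothari, Steinhardt, Steurer (2018). Robust moment estimation and improved clustering via sum of squares. STOC.
- Liu, Chen, Lyu, Wu, Wu, Chen (2023). Byzantine-robust learning on heterogeneous data via gradient splitting. ICML. arXiv:2302.06079.
- Z. Liu, Park, Rekatsinas, Tzamos (2021). On robust mean estimation under coordinate-level corruption. ICML.
- Marcus, Spielman, Srivastava (2015). Interlacing families IV: Bipartite Ramanujan graphs of all sizes. FOCS.
- Raghavendra, Yau (2020). List decodable learning via sum of squares. SODA.
- Steinhardt, Charikar, Valiant (2018). Resilience: A criterion for learning in the presence of arbitrary outliers. ITCS.
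- Zhu, Wang, Pang, Wang, Jiao, Song, Jordan (2023). Byzantine-robust federated learning with optimal statistical rates. AISTATS.

## Appendix A: Computation Cost of TIS

The number of scales can be taken polynomial in the input length, and there are $O(\log(2p))$ tiers. By Lemma 3, each tier makes at most $2/\delta_0+|\mathcal T|$ calls to Cover. It remains to implement one call.

The linear relations among monomials of degree at most four on $\Omega$ form the kernel of their Gram matrix under the uniform distribution. The entries of this matrix are explicit hypergeometric probabilities. We can therefore compute monomial bases of $V_2$ and $V_4$ in polynomial time. In these bases, every condition of Definition 2 is a linear matrix inequality.

The feasible set at mass one is bounded. Indeed, let $\Psi$ be a pseudo-measure with $\Psi[1]\le1$. A monomial $\varphi$ of degree at most two satisfies $\varphi^2=\varphi$ and $(1-\varphi)^2=1-\varphi$, so $0\le\Psi[\varphi]\le1$. Cauchy–Schwarz then bounds all moments of degree at most four by one.

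A strictly feasible point is obtained by taking $\Pi$ uniform and $\Pi_q=\theta\Pi$, for a sufficiently small $\theta>0$ of polynomial bit length. Its slack matrices are positive definite and have polynomial bit length. The feasible set thus contains a ball of radius $2^{-\mathrm{poly}}$ in the hyperplane $\Pi[1]=1$. The ellipsoid method (Grötschel et al., 1988) then returns, in polynomial time, an exactly feasible rational point whose value is within $\delta_0$ of the optimum.

## Appendix B: Proof for Theorem 1

**Lemma 1 (Agreement).** *Take two certificates of scales $\tau,\tau'$ and masses $\nu,\nu'$, with estimates $y,y'$. If both cover $P$, then*
$$\|y-y'\|_P\le\omega\sqrt{\nu\nu'}\,(\tau+\tau').$$

*Proof.* Fix $q\in P$. For $S,S'\in\Omega$, write $\Delta=\mu_S^{(q)}-\mu_{S'}^{(q)}$ and $\bar s=\mathbf 1-s$, and use primes for functions of $S'$. We have
$$|S\cap S'|\,\Delta=\sum_{i\in S\cap S'}(g_i^{(q)}-\mu_{S'}^{(q)})-\sum_{i\in S\cap S'}(g_i^{(q)}-\mu_S^{(q)}).$$
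The rows of $A_q$ sum to zero, as do those of $A'_q$. Hence
$$\big(n-2f+\langle\bar s,\bar s'\rangle\big)\Delta=A_q^\top\bar s'-A_q'^\top\bar s.\tag{2}$$

Let $\Lambda=\Pi_q\otimes\Pi'_q$, acting on $V_4\otimes V_4$. Its moment matrix is a Kronecker product of PSD matrices. So $\Lambda$ is nonnegative on squares from $V_2\otimes V_2$ and satisfies Cauchy–Schwarz there. In particular, it is nonnegative on
$$\langle\bar s,\bar s'\rangle\|\Delta\|^2=\sum_i\|\bar s_i\bar s_i'\Delta\|^2 .$$
Take the inner product of (2) with $\Delta$, apply $\Lambda$, and use Cauchy–Schwarz. This gives
$$(n-2f)\,\Lambda[\|\Delta\|^2]^{1/2}\le\sqrt{\alpha_q}+\sqrt{\alpha_q'},\tag{3}$$
where
$$\alpha_q=\Lambda[\|A_q^\top\bar s'\|^2]=\big\langle\Pi_q[G_q],\ \Pi'_q[\bar s\bar s^\top]\big\rangle$$
and $\alpha'_q$ is defined symmetrically. Also, $\Lambda[1]=W_qW_q'\ge1$ and $\Lambda[\Delta]=W_qW'_q(y-y')^{(q)}$. Cauchy–Schwarz therefore gives
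$$\|(y-y')^{(q)}\|^2\le\Lambda[\|\Delta\|^2].\tag{4}$$

The matrices $\Pi_q[G_q]$ and $(\Pi'-\Pi'_q)[\bar s\bar s^\top]$ are PSD. Thus $\sum_{q\in P}\alpha_q\le\langle G,Y\rangle$, where $G=\sum_q\Pi_q[G_q]$ and $Y=\Pi'[\bar s\bar s^\top]$.

The matrix $Y$ is PSD with trace $f\nu'$. Its entries $\Pi'[(\bar s_i\bar s_{i'})^2]$ are nonnegative and sum to $f^2\nu'$. The first fact handles the spectral criterion. The second handles the radius criterion, since $|G_{ii'}|\le\max_iG_{ii}$. In both cases,
$$\sum_{q\in P}\alpha_q\le\chi N(G)\nu'\le\chi\tau^2\nu\nu'.$$
Likewise $\sum_{q\in P}\alpha'_q\le\chi\tau'^2\nu\nu'$. Combine these bounds with (3), (4) and Minkowski's inequality. ∎

**Lemma 2 (Anchors).** *If $\tau\in\mathcal T$ and $\sigma(S,[p]\setminus K)\le\tau$, then $r_{j(\tau)}\le4|K|$. In particular, $r_0=0$.*

*Proof.* By (C1), the output of $\mathrm{Cover}([p],\tau)$ satisfies $\sum_q(1-W_q)\le|K|+\delta_0$. Each block of $O_\tau$ contributes more than $1/2$. Since $2\delta_0<1$, we get $|O_\tau|\le2|K|$, and so $r(\tau)\le4|K|$.

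Among the scales at most $\tau$, take the smallest that minimizes $r$. This scale is kept, and its index is at least $j(\tau)$. Hence $r_{j(\tau)}\le r(\tau)$. For the last claim, take $\tau=\tau_{\max}$ and $K=\emptyset$. ∎

**Lemma 3 (One tier).** *Let $\tau\in\mathcal T$ with $\tau<\tau_{\ell-1}$. When tier $\ell$ finishes scale $\tau$:*

*(i) its running certificate has scale $\tau$ and mass at most $(2/\delta_0)\sqrt{r_\ell/r_{j(\tau)}}\le2/\delta_0$;*

*(ii) this certificate covers the settled blocks, and its estimates are their assigned values;*

*(iii) if $\sigma(S,[p]\setminus K)\le\tau$, then $|U\setminus K|<2m(\ell,\tau)$.*

*Proof.* We have $j(\tau)\ge\ell$, so $r_{j(\tau)}\ge r_\ell\ge1$. The threshold $m(\ell,\cdot)$ is nonincreasing. Each certificate added so far therefore contributed mass one and total weight at least $m(\ell,\tau)$.

A block receives weight only while its accumulated weight is below one, and it receives at most one at a time. The total weight is thus at most $2|D_\ell|\le2r_\ell$. With (C2) and (C3), this proves (i). A settled block receives no further contribution, which proves (ii).

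The last call returned weight below $m(\ell,\tau)$. By (C1), weight $|U\setminus K|$ was feasible. Hence $|U\setminus K|<m(\ell,\tau)+\delta_0\le2m(\ell,\tau)$. ∎

### Proof for the main theorem

Fix $S$ and $K$. Put $\sigma=\sigma(S,[p]\setminus K)$, let $\tau$ be the smallest scale that is at least $\sigma$, and let $j=j(\tau)$. Until the last step, $\hat g$ denotes the output before rounding. The $r_\ell$ for $\ell\ge1$ are distinct powers of two, and so are the $\tau_\ell$. Therefore
$$\sum_{\ell=1}^{j}\sqrt{r_\ell/r_j}\le\frac72,\qquad\sum_{\ell>j}\tau_{\ell-1}\le2\tau_j\le2\tau,\tag{5}$$
where the first sum is empty if $j=0$.

**The tiers $D_1,\dots,D_j$.** For $1\le\ell\le j$ we have $\tau<\tau_{\ell-1}$, so tier $\ell$ visits scale $\tau$. Let $E$ be the set of blocks of these tiers that lie outside $K$ and are unsettled after that scale. By Lemmas 2 and 3 and (5),
$$|E|\le\sum_{\ell=1}^j2\delta_0\sqrt{r_\ell r_j}\le7\delta_0r_j\le28\delta_0|K|\le\delta|K|.$$

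Add the running certificates of these tiers, taken at the end of scale $\tau$. The sum has scale $\tau$ and mass at most $7/\delta_0$. The tiers are disjoint, so the sum has estimate $\hat g$ on the blocks settled by then. Compare it with the certificate of (C1), using Lemma 1:
$$\|\hat g-\mu_S\|_{(D_1\cup\dots\cup D_j)\setminus(K\cup E)}\le2\omega\tau\sqrt{7/\delta_0}.\tag{6}$$

**The remaining blocks $Q_j$.** Define $v$ to equal $a_{\ell-1}$ on $D_\ell$ and $a_R$ on $Q_R$. We pass from $\mu_S$ to $a_j$, then to $v$, and then to $\hat g$.

Anchor $j$ has mass two and covers $Q_j$. Lemma 1 gives
$$\|a_j-\mu_S\|_{Q_j\setminus K}\le2\sqrt2\,\omega\tau.\tag{7}$$

On $Q_j$ we have the telescoping identity
$$v-a_j=\sum_{\ell>j}(a_\ell-a_{\ell-1})\mathbf 1_{Q_\ell}.$$
Anchors $\ell-1$ and $\ell$ both cover $Q_\ell$. By Lemma 1 and (5),
$$\|v-a_j\|_{Q_j}\le\sum_{\ell>j}4\omega\tau_{\ell-1}\le8\omega\tau.\tag{8}$$

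The vectors $\hat g$ and $v$ differ only on settled blocks. In tier $\ell$, these are covered by anchor $\ell-1$. They are also covered by the final running certificate, which has scale $\tau_{\ell-1}$ and mass at most $2/\delta_0$. Thus
$$\|\hat g-v\|_{Q_j}\le\sum_{\ell>j}\frac{4\omega\tau_{\ell-1}}{\sqrt{\delta_0}}\le\frac{8\omega\tau}{\sqrt{\delta_0}}.\tag{9}$$

Adding (6)–(9) and substituting $\delta_0=\delta/32$, we obtain
$$\|\hat g-\mu_S\|_{[p]\setminus(K\cup E)}\le90\,\omega\tau/\sqrt\delta.\tag{10}$$

**Rounding.** Suppose that $\sigma>0$. Two inputs in $S$ differ by at least one in some coordinate outside $K$, so $\sigma\ge1/\sqrt{2h}\ge1/n$. Since $\omega\ge1/n$, condition (1) gives $\tau_{\min}<1/n$. Hence $\tau\le2\sigma$. Rounding moves $\hat g$ by at most $1/n^2\le\omega\sigma$, so the final error is at most $181\,\omega\sigma/\sqrt\delta$.

Suppose that $\sigma=0$. Then $\tau=\tau_{\min}$, and $\mu_S$ is integral outside $K$. By (1) and (10), rounding recovers $\mu_S$ exactly outside $K\cup E$. ∎

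## Appendix C: Proofs for Theorem 2 and the Corollaries

**Lemma 4.** *There are $S^*\in\Omega$ and vectors $\phi_1,\dots,\phi_M\in\mathbb R^n$ with the following properties. Each $\phi_t$ is supported on at most $f$ clients and has mean at least $f/(4h)$ on $S^*$. The data with these vectors as coordinates have spread at most $\bar\sigma=2f/\sqrt\chi$ on $S^*$.*

*Proof.* Fix any $S^*$. Under the radius criterion, take the indicators of $M$ disjoint $f$-subsets of $S^*$. The spread is at most the diameter, which is at most $\sqrt2$.

Under the spectral criterion, we use the theorem of Marcus et al. (2015). For every $n$ and every $f\ge3$, it provides a sum $\Phi$ of $f$ permutation matrices of order $n$ with
$$\|\Phi-(f/n)\mathbf 1\mathbf 1^\top\|\le2\sqrt{f-1}.$$
For $f\le2$, any such sum has this norm at most $f\le2\sqrt f$. In either case, the rows in $S^*$ have covariance of norm at most $4f/h=\bar\sigma^2$.

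Each column has at most $f$ nonzero entries. The column sums over $S^*$ lie in $[0,f]$ and total $fh\ge fn/2$. At least $n/3$ of them are therefore at least $f/4$. Take $M$ of these columns. ∎

For each $t$, fix $S_t\in\Omega$ on which $\phi_t$ vanishes. A block *carries* a vector in $\mathbb R^n$ if its first coordinate, across the clients, equals that vector. All unspecified entries are zero.

**Proof for Theorem 2(a).** Let $a=\min\{\lceil1/\delta\rceil,p,M\}$, and let block $t$ carry $\phi_t$ for $t\le a$. For $S=S_t$ and $K=[a]\setminus\{t\}$, the spread is zero and $\delta|K|<1$. Hence $\hat g^{(t)}=0$ for every $t\le a$. Taking $S=S^*$ and $K=\emptyset$ now gives
$$\frac{af^2}{16h^2}\le\lambda^2\,\frac{4f^2}{\chi}.\qquad∎$$

**Proof for Theorem 2(b).** Arrange $a^2c$ blocks in an $a\times a$ grid, with $c$ blocks per cell. Every block in row $t$ carries $\phi_t/\sqrt c$. For each row or column, let $K$ be the $k$ grid blocks outside it.

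For row $t$, take $S=S_t$. The spread and mean outside $K$ are zero. For a column, take $S=S^*$. The spread outside $K$ is at most $\bar\sigma$, since $c$ copies scaled by $1/\sqrt c$ have the same Gram matrix as one unscaled copy. Each block of the column has mean at least $f/(4h\sqrt c)$ in its first coordinate.

Any output therefore has error at least $f/(8h\sqrt c)$ on each grid block, with respect to either its row or its column. One of the $2a$ lines has at least $ac/2$ such blocks. Since $\delta k\le ac/4$, at least $ac/4$ of them survive the deletion of exceptions. Their total squared error is at least
$$\frac{af^2}{256h^2}=\frac{a\chi}{1024h^2}\,\bar\sigma^2.\qquad∎$$

**Proof for Corollary 1.** Theorem 2(a) gives the lower bounds, because $M\ge n/3$ under the spectral criterion and $M\ge n/(2f)$ under the radius criterion.

Theorem 1 gives the upper bounds involving $1/\delta$ and $p$. If $\delta<1/p$, run TIS with parameter $1/p$, which permits no exceptions when $K\ne[p]$.

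The last term comes from the coordinate-wise trimmed mean (compare Allouah et al., 2023a). In each coordinate, it lies between the averages of the lowest and highest $n-2f$ values in $S$. Each of these averages omits $f$ values from $S$. By Cauchy–Schwarz, the squared error is at most $f/(n-2f)^2$ times the sum of squared deviations in $S$. Summing over coordinates,
$$\|\hat g-\mu_S\|_J^2\le\frac{f}{(n-2f)^2}\operatorname{tr}\sum_{q\in J}G_q(S).$$
The trace is at most $h^2\sigma(S,J)^2$ under the spectral criterion and $h\sigma(S,J)^2$ under the radius criterion. This gives $\lambda^2\le\omega^2h$ and $\lambda^2\le\omega^2h/f$, respectively, with no exceptions. ∎

**Proof for Corollary 2.** Fix a round, and let $e_1\ge\dots\ge e_p$ be the block norms of $\hat g-\nabla\mathcal L$. Theorem 1 gives
$$\sum_{i>2k}e_i^2\le(200\,\omega\zeta_k)^2\quad\text{for every }k.$$
For $k=\lfloor(i-1)/4\rfloor$ we have $i-2k\ge k+1$, so $e_i\le200\,\omega\zeta_k/\sqrt{k+1}$. Each $k$ arises from at most four indices $i$.

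Let $u^{(q)}=\hat g^{(q)}/\|\hat g^{(q)}\|$. The usual inequality for normalized steps (Cutkosky and Mehta, 2020) follows from the triangle inequality. Combined with $\|\nabla\mathcal L^{(q)}\|\le B$, it gives
$$\langle\nabla\mathcal L^{(q)},u^{(q)}\rangle\ge\|\nabla\mathcal L^{(q)}\|-2\min\{B,\ \|(\hat g-\nabla\mathcal L)^{(q)}\|\}.$$
By smoothness,
$$\mathcal L(w^{t+1})\le\mathcal L(w^t)-\eta\sum_q\|\nabla\mathcal L(w^t)^{(q)}\|+2\eta\sum_i\min\{B,e_i\}+\frac{L\eta^2p}{2}.$$
Sum over $t$, divide by $\eta T$, and substitute the value of $\eta$. ∎
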